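# Communication Lower Bounds for Arbitrary Protocols in Fixed-Dimensional Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to find a point with squared gradient norm at most $\epsilon$ for an average of $M$-smooth nonconvex functions with initial gap $\Delta$. Let $K=M\Delta/\epsilon$, and let $\gamma$ be the condition number of the graph Laplacian. The known $\Omega(\sqrt\gamma K)$ round bounds restrict what the nodes may send and need a dimension of order $K$. We allow unlimited local computation and arbitrary bit strings as messages, and we treat every dimension $d\ge2601$. For $K$ above an absolute constant, two nodes must exchange $\Omega(K)$ bits, which gradient descent matches up to a logarithm when $d$ is fixed. On rings and square grids with $B$-bit messages, every randomized protocol needs $\Omega(\sqrt\gamma K(\gamma B)^{-C/d})$ rounds, provided that $K\ge C(\gamma B)^{C/d}$ for an absolute constant $C$. If a message can also hold one quantized vector, then $O(\gamma^{1/2-1/d}K)$ rounds suffice. Under these conditions, the rate $\sqrt\gamma K$ is optimal among all protocols when $d\ge\log(\gamma B)$, and its dependence on $\gamma$ can be improved in every fixed dimension.

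## I. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where the smooth function $f_i$ is known only to node $i$ of a connected network. We ask how much the nodes must communicate to find an approximate stationary point.

For convex objectives, the study of bit complexity goes back to [2]. The optimal round bounds of [3], [4] assume that the iterates are generated from local derivatives by prescribed operations.

For nonconvex objectives, Sun and Hong [5] proved an $\Omega(\sqrt\gamma K)$ lower bound, later extended in [6], [7]. Matching rates are reported for xFILTER [5], ADAPD-OG-MC [8] and the UPP-SC-OPT method of Ou and Lu [1]. These lower bounds split the chain function of [9] between distant nodes. They apply to methods that discover coordinates one at a time, and they use $\Omega(K)$ coordinates. Ou and Lu observe that methods which transmit more than local decisions, or which use local Hessians, can be faster in experiments. They also point out that the lower bound covers only a restricted class of messages. This leaves open whether $\sqrt\gamma K$ is a limit on communication itself, particularly when the dimension does not grow with the accuracy.

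Fixed dimension has been studied in the oracle model [10]–[13]. Recent work shows that gradient descent is query-optimal for $d\ge7$ [14], and up to logarithms for $d\ge6$ [15]. Query bounds do not imply communication bounds, because nodes that know their functions can compute global linear measurements of $f$. Communication bounds are known for discrete local search [16] and potential games [17], but they do not give the rate $K$ for (1).

In this paper, we prove lower bounds for all protocols in constant dimension. Our contributions are as follows.

1. For $d\ge2601$ and large $K$, two nodes must exchange $\Omega(K)$ bits (Theorem 2).
2. In the same dimensions, we bound the number of rounds on every connected graph (Theorem 3). On rings and square grids, the bound is $\Omega(\sqrt\gamma K)$ once $d\ge\log(\gamma B)$ and $K$ exceeds an absolute constant.
3. We give a deterministic protocol showing that a polynomial loss in $\gamma$ is unavoidable in fixed dimension (Theorem 4).
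4. We prove a general theorem that converts sequentially hidden information into a lower bound on the number of messages (Theorem 1).

Theorem 1 uses the constant-size encoding of Göös and Pitassi [18], the information arguments of [19], and the resampling idea of Aaronson [20]. Its closest predecessor is the adversary lifting theorem of Anshu, Ben-David and Kundu [21], which bounds total communication. The round-preserving theorem of [22] needs an encoding whose size grows with the instance. Our auxiliary variables follow the imitation idea used in [17], but all scales must share a constant number of them.

**Table I.** Lower bounds for large $K$. Round bounds are for suitable graphs with condition number $\gamma$.

| Work | Methods covered | Dimension | Lower bound |
|---|---|---|---|
| [5]–[7] | span or zero-respecting | $\Omega(K)$ | $\sqrt\gamma K$ rounds |
| [14] | value and gradient queries | $d\ge7$ | $K$ queries |
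| Theorem 2 | all protocols | $d\ge2601$ | $K$ bits |
| Corollary 1 | all protocols | $d\ge2601$ | $\sqrt\gamma K(\gamma B)^{-C/d}$ rounds |

Section II specifies the model, Section III builds the hard instances, and Section IV describes the algorithm. Section V states the complexity bounds, and Section VI concludes. Proofs are in the Appendix.

*Notation:* Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants, independent of $d$, whose values may change. Hessian bounds hold almost everywhere. Fix a nondecreasing $C^2$ function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A function *rises* or *falls* on an interval if it follows a rescaled copy of $\sigma$ or $1-\sigma$ there. Put $\varphi(u)=1-\sigma(\|u\|-1)$. Let $\chi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$.

## II. Problem Formulation

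Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$. Let $\gamma$ be the ratio of the largest to the smallest nonzero Laplacian eigenvalue. Let $\rho\ge1$ be the largest distance between two sets of at least $N/4$ nodes each.

**Assumption 1.** Each $\nabla f_i$ is $M$-Lipschitz.

**Assumption 2.** The function $f$ attains its minimum, and $f(0)-\min f\le\Delta$.

In a *protocol*, node $i$ knows $\mathcal G,M,\Delta,\epsilon$ and the entire function $f_i$. The nodes have shared randomness and unlimited computing power. In each round, a node sends an arbitrary $B$-bit string to each neighbor. On every instance, each node must output, with probability at least $3/4$, a point $x$ with $\|\nabla f(x)\|^2\le\epsilon$. We denote the least sufficient number of rounds by $R$.

**Remark 1.** The model includes quantized versions of the methods in [1], [5], [8], second-order methods, and methods with exact local minimization. Some limit on message length is necessary, since otherwise the nodes could exchange their functions in $D$ rounds.

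## III. Hard Instance Development

We first build a function with a long hidden valley. We then split it between two parties, Alice and Bob, so that neither knows where the valley lies.

Fix an integer $k\ge100$ and scales $w_{j+1}=w_j^{1.1}$ with $w_0\ge w_*$. Here $w_*$ is a large absolute constant. It ensures the finitely many inequalities of the forms $Cw_j^{a}\le w_j^{a'}$ with $a<a'$, and $C\sum_jw_j^{-a}\le1$ with $a>0$, that we use.

### A. Schedule and keys

Consider an ordered tree whose root has level $J+1$. An internal vertex of level $j+1$ has $m_j$ children of level $j$, where $m_j\ge3$ is odd. A non-root vertex is a leaf exactly when it has level $0$ or is a last child. Number the vertices $0,\dots,I$ in preorder. Write $v^-$ for the previous sibling of $v$, and $v^+$ for the first vertex after its subtree, when these exist.

A coordinate $z$ serves as time. Step $0$ is $(-\infty,0]$, and $t_0=0$. For $v\ge1$ of level $j$, *step* $v$ is an interval $[t_{v-1},t_v]$ made of five *parts*, each of length $w_j^{1.2}$. The proper descendants of an internal vertex of level $j+1$ occupy time

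$$T_j=5m_jw_j^{1.2}+(m_j-1)T_{j-1},\qquad T_{-1}=0.$$

For $j<J$, let $m_j$ be the largest odd integer with $T_j\le w_j^{1.5}$. Let $m_J\ge3$ be any odd integer with $T_J\le w_J^{1.5}$. Put $T=T_J=t_I$.

The spatial variable $y\in\mathbb R^k\times\mathbb R^k$ has two registers. Each vertex *pins* one register and leaves the other *free*. The root pins the first. Children in odd positions pin the same register as their parent, and children in even positions pin the other.

Choose a $30w_j$-separated set $\mathcal K_j\ni0$ in the ball of radius $w_j^{1.05}$ in $\mathbb R^k$. Its size $n_j$ is a power of two in $[w_j^{0.04k},2w_j^{0.04k}]$. Such a set exists because a maximal $\eta$-separated subset of a ball of radius $a$ has at least $(a/\eta)^k$ points.

Every first child has *key* $\kappa_v=0$. Every other non-root vertex of level $j$ has an independent uniform key $\kappa_v\in\mathcal K_j$. The *address* of $v$ is the list of keys on the path from the root to $v$. Its *center* $c_v$ is the center of its parent plus $\kappa_v$ in the register pinned by $v$, with $c_0=0$.

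For $v$ of level $j$, put $W_v=w_{j+1}^{1.06}$ if $v$ is a last child, and $W_v=w_j^{1.08}$ otherwise. Define

$$\mathcal B_v(c,a)=\{y:\ \|(y-c)_{\rm pin}\|\le aw_j,\ \|(y-c)_{\rm free}\|\le aW_v\}.$$

Set $p_v=c_v$ if $v$ is internal or $v=I$. For any other leaf, let $p_v$ agree with $c_v$ in its pinned register and with $c_{v+1}$ in its free register.

**Lemma 1.**

(i) For every $T^*\ge15w_0^{1.2}$, one can choose $J,m_J$ so that $T^*/3\le T\le T^*$. The tree has at least $T/(10w_0^{1.2})$ leaves.

(ii) If $u$ is the parent of $v$, then $\mathcal B_v(c_v,10)\subset\mathcal B_u(c_u,1/2)$ for all keys. The boxes $\mathcal B_v(c,10)$ belonging to distinct addresses of $v$ are disjoint.

(iii) For $v\ge1$, the points $p_{v-1},p_v$ lie in $\mathcal B_v(c_v,1/2)$ and agree with $c_v$ in the pinned register. Their offsets from $c_v$ are determined by at most three keys: $\kappa_{v^-},\kappa_{v-1}$ if $v$ is not a first child, and $\kappa_{v+1}$ if $v\ne I$ is a leaf.

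*Proof:* See Appendix A.

### B. The landscape

The path $p(z)$ equals $0$ for $z\le0$. It moves from $p_{v-1}$ to $p_v$ during part 5 of step $v$, interpolating by $\sigma$, and is constant elsewhere.

Put $\bar\mu(z)=\chi(z+2)-\chi(z-T)$. For each vertex $v$, define weights

$$\mu^v_v(z)=\bar\mu(z)-\bar\mu(t_{{\rm par}(v)}),\qquad \mu^v_u=\bar\mu(t_u)-\bar\mu(t_{{\rm par}(u)})\ \text{ for proper ancestors }u,$$

and $\mu_u^v=0$ otherwise. The subtracted term is zero for the root. On step $v\ge1$, let $\mu=(1-a)\mu^{v-1}+a\mu^v$, where $a$ rises on part 3. Let $\mu=\mu^0$ for $z\le0$ and $\mu=\mu^I$ for $z\ge T$.

Let $\nu_v(z)$ rise on part 2 of step $v$ and fall on part 4 of step $v+1$. The function $\nu_0$ starts at $1$, and $\nu_I$ never falls. During step $v$, only $\mu_{v-1}$ (in parts 1–3) and $\mu_v$ (in parts 3–5) can increase. Hence

$$\mu_v\ge0,\qquad\sum_v\mu_v=\bar\mu,\qquad \mu_v'(z)>0\ \Rightarrow\ \nu_v(z)=1.\tag{2}$$

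For $v$ of level $j$, define a plateau and a cone:

$$\Phi_v(u)=\varphi\Big(\frac{u_{\rm pin}}{w_j}\Big)\varphi\Big(\frac{u_{\rm free}}{W_v}\Big),\qquad \Psi_v(u)=\varphi\Big(\frac{u_{\rm pin}}{2w_j}\Big)\big[\chi(3W_v+1-\|u\|)-\chi(2-\|u\|)\big].$$

With $x=(z,y)$, the *piece* of $v$ is

$$g_v(x)=2\mu_v(z)\Phi_v(y-c_v)+\nu_v(z)\Psi_v(y-p(z)).$$

It vanishes for $y\notin\mathcal B_v(c_v,4)$. The landscape is

$$G=G_0-\sum_{v=0}^Ig_v,\qquad G_0(x)=z+2\chi\big(\chi(\|y\|)-z\big).$$

**Proposition 1.** If $\|\nabla G(z,y)\|<1/6$, then $z>T$ and $\|y-c_I\|<2$.

*Proof:* See Appendix B.

### C. Distributed realization

A *zone* is a pair $(v,c)$, where $v\ge1$ and $c$ is the center of a possible address of $v$. A zone of level $j$ carries a label of $h_j=1+3\log_2n_{j+1}$ bits. If $c\ne c_v$, the label is zero. If $c=c_v$, it is a $1$ followed by the indices of the keys in Lemma 1(iii), padded with zeros.

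The zone and its label $\omega$ determine the piece, which we denote by $g_{v,c,\omega}$. We set $g_{v,c,\omega}=0$ when $\omega$ is zero or cannot occur. Concatenating all labels gives a string $\theta(\kappa)\in\{0,1\}^E$.

Alice holds $X\in\mathbb Z_4^E$ and Bob holds $Y\in\mathbb Z_4^E$. The pair *encodes* $\theta$ if

$$X_e+Y_e\in\{2\theta_e,\,2\theta_e+1\}\quad\text{for every }e\in E.\tag{3}$$

Put $u_j=w_j^{0.8}$. Identify $\mathbb Z_4^{h_j}$ with a $10u_j$-separated set $\Gamma_j\ni0$ in the ball of radius $w_j^{0.9}$ in $\mathbb R^{3k}$. This is possible because $4^{h_j}\le256w_j^{0.264k}\le(w_j^{0.1}/10)^{3k}$. Moreover,

$$\sum_{l\le j-2}w_l^{0.9}\le u_j/2.\tag{4}$$

Let $\Lambda_j=\Gamma_j+\Gamma_{j+2}+\cdots$, with levels at most $J$. By (4), this set is $10u_j$-separated, and each of its points has a unique component in $\Gamma_j$.

Divide the non-root vertices into four *tracks*, according to the parity of the level and the pinned register. Each track has its own variables $\alpha,\alpha'\in\mathbb R^{3k}$. The total dimension is therefore $26k+1$. The following definitions are made separately on each track.

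Let $\zeta_v(z)$ rise on part 1 of step $v$ and fall on part 5 of step $v^+$. The function $\zeta_I$ never falls. Alice's signal at level $j$ is

$$A_j(x)=\sum_{(v,c)\text{ of level }j}\zeta_v(z)\,\Phi_v\Big(\frac{y-c}{5}\Big)X_{v,c},$$

where $X_{v,c}\in\Gamma_j$ is her share of the label. With $A=\sum_jA_j$ and $A_{>j}=\sum_{l>j}A_l$, put

$$P(x,\alpha)=\frac{\|\alpha\|^2}2+\sum_j\varphi\Big(\frac{\alpha-A_{>j}}{w_j}\Big)\Big(\frac{\|A_j\|^2}2-\langle\alpha-A_{>j},A_j\rangle\Big).\tag{5}$$

Bob defines $A'$ and $P'(x,\alpha')$ from $Y$ in the same way. These functions pull $\alpha,\alpha'$ toward the two signals. A public function then reads the labels:

$$U(x,\alpha,\alpha')=\sum_j\ \sum_{(v,c)\text{ of level }j}\ \sum_{\lambda,\lambda'\in\Lambda_j}\varphi\Big(\frac{\alpha-\lambda}{u_j}\Big)\varphi\Big(\frac{\alpha'-\lambda'}{u_j}\Big)g_{v,c,\omega(\lambda,\lambda')}(x).\tag{6}$$

Here $\omega(\lambda,\lambda')$ is the label encoded by the $\Gamma_j$ components of $\lambda,\lambda'$. Finally, set

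$$F^{\rm A}=G_0-g_0+\sum_{\rm tracks}(P-U),\qquad F^{\rm B}=\sum_{\rm tracks}P',\qquad F=F^{\rm A}+F^{\rm B}.$$

The piece $g_0$ does not depend on the keys. Thus $F^{\rm A}$ depends only on $X$, and $F^{\rm B}$ only on $Y$.

**Proposition 2.** Suppose $(X,Y)$ encodes $\theta(\kappa)$. Then $F^{\rm A},F^{\rm B}$ are $C_0$-smooth for an absolute constant $C_0$. The function $F$ attains its minimum, and $F(0)-\min F\le3T$. Every point with $\|\nabla F\|\le1/20$ satisfies $\|y-c_I\|<2$, and hence determines $\kappa_I$.

*Proof:* See Appendix C.

## IV. Algorithm Development

A spanning tree can aggregate $D$ numbers in $O(D)$ rounds, the same order as for one number. We use this capacity to search a net, in the spirit of the warm start of [10] and the trapping methods of [11], [12].

Rescale so that $M=\epsilon=1$ and $\Delta=K\ge1$. Let $B_0=Cd\log(2dNK)$ and suppose $B\ge B_0$. Put $Q=D\lfloor B/B_0\rfloor$, $s=Q^{2/d}/361$ and $\eta=\sqrt s/8$.

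**Algorithm 1: Pipelined net search**

1. Set $x=0$. If $s<2$, set $g=f$ and go to line 4.
2. Evaluate $f-f(0)$, to accuracy $s/200$, at $x$ and on a minimal-size $\eta$-net of the ball of radius $s+\eta$ around $x$. If the best estimated decrease is at least $s/16$, move $x$ to that point and repeat this line.
3. Set $g(y)=f(y)+\chi(\|y-x\|)/4$.
4. Starting at $y=x$, compute $\hat g$ with $\|\hat g-\nabla g(y)\|\le1/8$. While $\|\hat g\|>5/8$, replace $y$ by $y-\hat g/(8\|\hat g\|)$ and recompute $\hat g$. Output $y$.

## V. Complexity Analysis

### A. A lower bound on the number of messages

Let $\kappa=(\kappa_1,\dots,\kappa_I)$ have independent, finitely supported coordinates. Suppose that it determines a string $\theta(\kappa)\in\{0,1\}^E$ and an answer ${\rm ans}(\kappa)$. Let $\mathcal L\subset\{1,\dots,I\}$. For each $l\in\mathcal L$, form $\kappa^l$ by independently redrawing the coordinates after $l$, and put

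$$S_l=\{e:\theta_e(\kappa)\ne\theta_e(\kappa^l)\}.$$

**Theorem 1.** Suppose that $\Pr[{\rm ans}(\kappa^l)={\rm ans}(\kappa)]\le1/32$ for every $l\in\mathcal L$. Suppose also that, for every $e$ and every value of $\kappa$,

$$\sum_{l,l'\in\mathcal L,\ l<l'}\Pr[e\in S_{l'}\mid\kappa_1,\dots,\kappa_l]\le\frac1{6144\,b}.\tag{7}$$

Consider a randomized protocol with $r$ alternating $b$-bit messages. If Alice outputs ${\rm ans}(\kappa)$ with probability at least $3/4$ for every $\kappa$ and every encoding of $\theta(\kappa)$, then $r\ge3|\mathcal L|/32$.

*Proof:* See Appendix D.

### B. Lower bounds for optimization

**Theorem 2.** Let $N=2$, $d\ge2601$, $b\ge1$ and $K\ge Cb^{3200/d}$. Under Assumptions 1–2, every protocol with alternating $b$-bit messages needs at least $cKb^{-3200/d}$ messages in the worst case. In particular, for $K\ge C$, every two-party protocol needs $\Omega(K)$ bits.

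**Theorem 3.** Let $d\ge2601$ and $K\ge C(N^3B)^{3200/d}$. Under Assumptions 1–2, on every connected graph,

$$R\ge c\,\rho K\,(N^3B)^{-3200/d}.$$

*Proofs:* See Appendix E.

### C. Upper bound and optimality

**Theorem 4.** Suppose Assumptions 1–2 hold, $B\ge B_0$ and $K\ge Q^{4/d}$. In every dimension and on every connected graph, Algorithm 1 gives $R\le CDKQ^{-2/d}$.

**Corollary 1.** Let $\mathcal G$ be a ring or a square grid. Suppose Assumptions 1–2 hold, $d\ge2601$ and $K\ge C(\gamma B)^{C/d}$. Then

$$c\sqrt\gamma\,K\,(\gamma B)^{-C/d}\ \le\ R\ \le\ C\gamma^{1/2-1/d}K,$$

where the upper bound also requires $B\ge B_0$. If $B\ge B_0$ and $d\ge\log(\gamma B)$, then $R=\Theta(\sqrt\gamma K)$.

*Proofs:* See Appendix F.

**Remark 2.** With $N=2$ and $B=B_0$, Theorem 4 uses $O(dK\log(2dK))$ bits. Theorem 2 is therefore tight up to a logarithm in every fixed dimension $d\ge2601$.

**Remark 3.** The constants are large and have not been optimized. The lower bounds say nothing about small dimensions, such as the value $d=10$ in the experiments of [1]. For query complexity, the dimension thresholds of [14], [15] are much smaller than ours.

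## VI. Conclusion

Unlimited local computation and freely chosen messages do not remove the $1/\epsilon$ communication cost of nonconvex optimization, even in a fixed dimension $d\ge2601$. Under the conditions of Corollary 1, the factor $\sqrt\gamma$ is also unavoidable once $d\ge\log(\gamma B)$, while in fixed dimension it can be reduced polynomially. The smallest dimension for Theorem 2 and the exact exponent of $\gamma$ remain open.

## VII. Appendix

### A. Proof of Lemma 1

(i) For $j<J$, maximality of $m_j$ gives $T_j\ge w_j^{1.5}/2$. Hence $w_{j+1}^{1.2}/T_j\le2w_j^{-0.18}$.

The possible values of $T$ start at $15w_0^{1.2}$ and are unbounded. Increasing $m_J$ by two multiplies $T$ by at most two. When $m_J$ is maximal, adding a level with three children multiplies $T$ by at most three. This proves the first claim.

Let $L_j$ count the level-0 descendants of an internal vertex of level $j+1$. Then $T_0/L_0=5w_0^{1.2}$ and $L_j=(m_j-1)L_{j-1}$. Therefore

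$$\frac{T_J}{L_J}\le5w_0^{1.2}\prod_{j=1}^J\Big(1+\frac{10w_j^{1.2}}{T_{j-1}}\Big)\le10w_0^{1.2}.$$

(ii) If $v$ is not a last child, its box extends at most $w_j^{1.05}+10w_j^{1.08}\le w_{j+1}/2$ from $c_u$ in each register. A last child pins the same register as $u$. Its pinned extent obeys the same bound, and its free extent is $10w_{j+1}^{1.06}\le W_u/2$. Disjointness follows from these inclusions and the separation of the first keys at which two addresses differ.

(iii) If $v$ is a first child, then $p_{v-1}=c_v$. Otherwise $v-1$ is a leaf that pins the register left free by $v$. The offset $p_{v-1}-c_v$ lies in that register. It equals $\kappa_{v^-}$ at level $0$, and $\kappa_{v^-}+\kappa_{v-1}$ at higher levels.

For a leaf $v\ne I$, the offset $p_v-c_v$ equals $\kappa_{v+1}$ in the free register. This key has level $j+1$ if $v$ is a last child, and level $j$ otherwise. For all other vertices the offset is zero. Every offset has norm at most $W_v/2$. ∎

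### B. Proof of Proposition 1

During a step $v$ of level $j$, only the cones of $v-1$ and $v$ are present. Their heights are at most $4w_j^{1.188}$, whereas a part lasts $w_j^{1.2}$. The path moves only when cone $v$ is alone, and only in its free register, where that cone has slope at most one. Consequently,

$$\|p'\|\le\frac12,\qquad \Big|\partial_z\sum_v\nu_v\Psi_v(y-p)\Big|\le\frac14.\tag{8}$$

By Lemma 1, $p(z)\in\mathcal B_v(c_v,1/2)$ whenever $\mu_v(z)>0$. Put $\vartheta=\chi'(\chi(\|y\|)-z)$, so that $\partial_zG_0=1-2\vartheta$.

First suppose $\|y-p\|<2$ and $z\le T$. Every plateau of positive weight equals one at $y$. Either $\vartheta=1$ (when $z\le-1$) or $\bar\mu'=1$. Equations (2) and (8) give

$$\partial_zG\le1-2\vartheta-2\bar\mu'+\tfrac14\le-\tfrac34.$$

Now suppose $\|y-p\|\ge2$, and let $n=(y-p)/\|y-p\|$. Each factor of a plateau of positive weight is nonincreasing along rays from $p$, because $p$ lies in the ball on which that factor equals one. The cones are also nonincreasing along these rays. Thus $\partial_ng_v\le0$ for all $v$.

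If $\vartheta>0$, then $\|y\|>z$, and (8) gives $\|p\|\le\|y\|/2$. It follows that $\|y\|>1$ and $\langle y/\|y\|,n\rangle\ge1/3$. Hence $\partial_nG_0\ge2\vartheta/3$ in every case. There are three possibilities.

- If $\vartheta\ge1/4$, then $\partial_nG\ge1/6$.
- If $\mu_v'(z)\Phi_v(y-c_v)>0$ for some $v$, then $\nu_v=1$ by (2). By Lemma 1(iii), $\|(y-p)_{\rm pin}\|\le2w_j$ and $\|y-p\|\le3W_v$. Cone $v$ has radial derivative $-1$ here, so $\partial_nG\ge1$.
- Otherwise, $\partial_zG\ge1-\frac12-\frac14=\frac14$.

Since $p(z)=c_I$ for $z\ge T$, the claim follows. ∎

### C. Proof of Proposition 2

*(i) Overlap of zones.* Inside step $v$, the functions $\zeta_u$ and all possible pieces of $u$ vanish unless $u$ is $v$, an ancestor of $v$, $v^-$, or the last child of $v^-$. For $z\ge T$, only $I$ and the root remain.

Vertices $v$ and $v^-$ lie on different tracks. With Lemma 1(ii), this shows that at most one zone of each level and track is present at any $x$.

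If two of the listed vertices differ in level by at least two, the higher one is a proper ancestor of both $v$ and the lower one. Its function $\zeta$ equals one throughout the step. By Lemma 1(ii), wherever a zone of level $j$ is present, each higher signal on its track is locally constant and belongs to the corresponding set $\Gamma_l$.

Suppose some possible piece of a level-$j$ zone is nonzero at $x$. The coefficient of that zone in $A_j$ and $A'_j$ then equals one. By (4), there are $\lambda,\lambda'\in\Lambda_j$ encoding its actual label with

$$\|A(x)-\lambda\|\le u_j/2,\qquad\|A'(x)-\lambda'\|\le u_j/2.\tag{9}$$

*(ii) Smoothness.* Every transition involving a vertex of level $j$ lasts at least $w_j$, since $w_{j-1}^{1.2}\ge w_j$. Its weight is at most $2w_j^{1.5}$, and $W_v\le w_j^{1.2}$. Differentiation shows that every possible piece satisfies

$$0\le g\le Cw_j^{1.5},\qquad\|\nabla g\|\le Cw_j^{0.5},\qquad\|\nabla^2g\|\le C.$$

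During step $v$, the last bound improves to $Cw_j^{-0.5}$ for vertices other than $v-1$ and $v$.

At most one term of each level in (6) is nonzero at a point. Its Hessian has norm at most $\|\nabla^2g\|+Cw_j^{-0.1}$. Summing over levels gives $\|\nabla^2U\|\le C$.

For $n=0,1,2$, the $n$th derivative of $A_j$ has norm at most $Cw_j^{0.9-n}$. By (i), the $j$th summand of (5) therefore has Hessian norm at most $Cw_j^{-0.1}$. Thus $P$ is $2$-smooth, and it is $\frac12$-strongly convex in $\alpha$. When $\|\alpha-A\|<1$, every cutoff in (5) equals one and the sum telescopes:

$$P=\tfrac12\|\alpha-A(x)\|^2.\tag{10}$$

Strong convexity now gives $P\ge\|\alpha-A\|^2/4$ and $\|\nabla_\alpha P\|\ge\|\alpha-A\|/2$ everywhere. The same holds for $P'$. Since $G_0$ and $g_0$ are $C$-smooth, so are $F^{\rm A}$ and $F^{\rm B}$.

*(iii) Initial gap.* We have $F(0)\le0$ and $G_0\ge\max\{z,2\|y\|-z-2\}\ge-1$. By (2) and $T\ge15w_J^{1.2}$,

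$$0\le g_0+\sum_{\rm tracks}U\le2(T+2)+8w_J^{1.188}\le3T-1.$$

Hence $F\ge-3T$. The signals are bounded, so $F$ is coercive and attains its minimum.

*(iv) Stationary points.* Fix a track and put $t=\|(\alpha-A,\alpha'-A')\|$. If $u_j>2t$, then (9) shows that the level-$j$ part of $U$ equals the actual piece at $x$, or zero if there is none. It is locally constant in $(\alpha,\alpha')$.

If $u_j\le2t$, the gradient of that part in $(\alpha,\alpha')$ has norm at most $Cw_j^{1.5}/u_j\le2Ctw_j^{-0.1}$. These bounds sum to at most $t/4$. Therefore

$$\|\nabla_{\alpha,\alpha'}F\|\ge t/2-t/4=t/4.$$

If $\|\nabla F\|\le1/20$, then $t\le1/5$ on every track. Stack the four tracks. In a neighborhood of the point, (9) and (10) give

$$F=G(x)+\tfrac12\|\alpha-A(x)\|^2+\tfrac12\|\alpha'-A'(x)\|^2.$$

The Jacobians of $A,A'$ have norm at most $1/2$, so $\|\nabla G\|\le2\|\nabla F\|<1/6$. Proposition 1 applies. Finally, $I$ is a child of the root, so $c_I=(\kappa_I,0)$. ∎

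### D. Proof of Theorem 1

*(i) Random encodings and detection times.* Independently for each $e$, draw an owner $o_e\in\{{\rm A},{\rm B}\}$, a value $X_e^\circ\in\mathbb Z_4$ and a bit $\beta_e$, all uniformly. Set $Y^\circ=2\theta-X^\circ$ and

$$X_e=X^\circ_e+\beta_e\mathbf 1[o_e={\rm A}],\qquad Y_e=Y^\circ_e+\beta_e\mathbf 1[o_e={\rm B}].$$

This pair encodes $\theta$. Write $\Pr_\theta$ for its law and $\Omega=(o,X^\circ,Y^\circ)$. Fix the protocol's coins so that its error, averaged over $\kappa$ and this encoding, is at most $1/4$. Let $\Pi_t$ be the first $t$ messages, and let $\Pi=\Pi_r$.

The inputs producing a prefix $\pi$ form a rectangle $\mathcal X_\pi\times\mathcal Y_\pi$. Each side imposes consistency with that party's own messages. Fix $S\subset E$ and $\xi\in\mathbb Z_4^S$. Let $P^{\rm A}_\pi(\xi)$ be the probability that $(\xi,X_{E\setminus S})\in\mathcal X_\pi$ when the bits $\beta_e$ owned by Alice outside $S$ are redrawn. Define $P^{\rm B}_\pi$ likewise. Given $\Omega$ outside $S$, arbitrary inputs $\xi,\eta$ on $S$ produce the transcript law

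$$P_{\xi,\eta}(\pi)=P^{\rm A}_\pi(\xi)P^{\rm B}_\pi(\eta).\tag{11}$$

Let $\tau^{\rm A}(S)$ be the first $t$ at which

$$P^{\rm A}_{\Pi_t}(X_S+2)\big/P^{\rm A}_{\Pi_t}(X_S)\notin[1/2,2],$$

or $\infty$ if there is none. Here $2$ is added to every coordinate. A finite $\tau^{\rm A}(S)$ is the time of a message from Alice. Whether it equals $t$ is determined by $\Pi_t$ and $V^{\rm A}=(o,X^\circ,X)$, without reference to $\theta$. Define $\tau^{\rm B}(S)$ symmetrically.

*(ii) Detection costs information.* Order $E$ and put $q_\theta(e)={\rm I}(\beta_e;\Pi\mid\Omega,\beta_{<e})$, in nats. Write $q_\theta(S)=\sum_{e\in S}q_\theta(e)$. The chain rule and independence give

$$q_\theta(E)\le rb,\qquad {\rm I}(\beta_S;\Pi\mid\Omega)\le q_\theta(S).$$

We claim that

$$\Pr_\theta[\tau^{\rm A}(S)<\infty]\le1536\,q_\theta(S),\tag{12}$$

and likewise for Bob.

Let $H^2(P,P')=\sum_\pi(\sqrt{P(\pi)}-\sqrt{P'(\pi)})^2$, which is at most the relative entropy. The expected $H^2$ distance between $P_{X_S,Y_S}$ and its average over $\beta_S$ is thus at most $q_\theta(S)$. By the triangle inequality, complementing every bit of $\beta_S$ changes this law by expected $H^2$ distance at most $4q_\theta(S)$.

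Consider the following operation. Complement $\beta_S$, and then exchange the owners on $S$ while keeping the resulting $X,Y$ fixed. It permutes the sixteen equally likely values of $(o_e,X_e,Y_e)$, so it preserves their law. Four repetitions change $(X_S,Y_S)$ into $(X_S+2,Y_S+2)$. Hence

$$\mathbb E\,H^2(P_{X_S,Y_S},P_{X_S+2,Y_S+2})\le64q_\theta(S).$$

Equation (11) and the arithmetic-geometric mean inequality yield the following bound from [19]:

$$H^2(P_{\xi,\eta},P_{\xi',\eta})+H^2(P_{\xi,\eta'},P_{\xi',\eta'})=4-2\sum_\pi\sqrt{P^{\rm A}_\pi(\xi)P^{\rm A}_\pi(\xi')}\,\big(P^{\rm B}_\pi(\eta)+P^{\rm B}_\pi(\eta')\big)\le2H^2(P_{\xi,\eta},P_{\xi',\eta'}).$$

Thus $\mathbb E\,H^2(P_{X_S,Y_S},P_{X_S+2,Y_S})\le128q_\theta(S)$. Stopping both transcripts when the likelihood ratio leaves $[1/2,2]$ cannot increase $H^2$. Each such stopped prefix contributes at least $(1-2^{-1/2})^2\ge1/12$ times its probability. This proves (12).

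*(iii) An undetected change can be transferred.* Let $\theta'$ differ from $\theta$ exactly on $S$. Let $\mathcal E$ be a set of pairs $(V,\pi)$ that is prefix-free for each $V$. Then

$$\Pr_\theta[\exists t:(V^{\rm A},\Pi_t)\in\mathcal E,\ \tau^{\rm B}(S)>t]\le2\Pr_{\theta'}[\exists t:(V^{\rm A},\Pi_t)\in\mathcal E].\tag{13}$$

To see this, condition on $V^{\rm A}$ and on the bits $\beta_e$ owned by Bob in $S$. These data have the same law under $\theta$ and $\theta'$. They determine the same $\Omega$ outside $S$. They give $Y_S=\eta$ under $\theta$ and $Y_S=\eta+2$ under $\theta'$, for some $\eta$.

The conditional probabilities of a prefix $\pi$ are therefore $\mathbf 1[X\in\mathcal X_\pi]P^{\rm B}_\pi(\eta)$ and $\mathbf 1[X\in\mathcal X_\pi]P^{\rm B}_\pi(\eta+2)$. Before $\tau^{\rm B}(S)$, the first is at most twice the second. Summing over $\mathcal E$ proves (13). The statement with the parties exchanged holds as well.

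*(iv) Many detection times are distinct.* Run the protocol on an encoding of $\theta(\kappa)$, and put $\tau_l=\min\{\tau^{\rm A}(S_l),\tau^{\rm B}(S_l)\}$.

Apply (13) to the complete transcripts on which Alice outputs ${\rm ans}(\kappa)$. Since $\kappa^l$ has the law of $\kappa$,

$$\Pr[\tau_l=\infty]\le\tfrac14+2\big(\tfrac14+\tfrac1{32}\big)=\tfrac{13}{16}.$$

Let $l<l'$. If $\tau_l=\tau_{l'}=t$ is a message time of Alice, then $\tau^{\rm A}(S_{l'})=t$ and $\tau^{\rm B}(S_l)>t$. Apply (13) with $S=S_l$ to the event of first detecting $S_{l'}$, and then apply (12). Adding the symmetric case gives

$$\Pr[\tau_l=\tau_{l'}<\infty]\le6144\,\mathbb E\,q_{\theta(\kappa^l)}(S_{l'}).$$

Given $\kappa_1,\dots,\kappa_l$, the vector $\kappa^l$ is independent of $S_{l'}$ and has the conditional law of $\kappa$. Therefore

$$\mathbb E\,q_{\theta(\kappa^l)}(S_{l'})=\mathbb E\sum_eq_{\theta(\kappa)}(e)\Pr[e\in S_{l'}\mid\kappa_1,\dots,\kappa_l].$$

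By (7) and $q_\theta(E)\le rb$, the expected number of pairs with equal finite times is at most $r$.

The number of distinct finite times is at most $r$. It is also at least the number of finite times minus the number of equal pairs. Taking expectations gives $r\ge3|\mathcal L|/16-r$. ∎

### E. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $k=\lfloor(d-1)/26\rfloor\ge100$ and $w_0=w_*b^{100/k}$. Extend the functions constantly in unused coordinates. We apply Theorem 1 with ${\rm ans}(\kappa)=\kappa_I$, taking $\mathcal L$ to be the leaves other than $I$. Redrawing preserves the answer with probability $1/n_J\le1/32$.

To verify (7), fix a bit $e$ of a zone $(v,c)$. It depends only on the keys up to $\kappa_{v+1}$, so $e\notin S_{l'}$ when $l'>v$.

Suppose $l<l'\le v$, and let the lowest common ancestor of $l$ and $v$ have level $j+1$. Since $l$ is a leaf, the child of this ancestor leading to $v$ comes after $l$ and is not a first child. Its key is uniform given $\kappa_1,\dots,\kappa_l$. The bit $e$ can equal one only if this key has the value prescribed by $c$. Hence

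$$\Pr[e\in S_{l'}\mid\kappa_1,\dots,\kappa_l]\le2/n_j.$$

Both $l$ and $l'$ are among the at most $T_j\le w_j^{1.5}$ proper descendants of that ancestor. The left side of (7) is therefore at most

$$\sum_jw_j^{3-0.04k}\le2w_0^{-0.01k}\le\frac2{w_*b}.$$

Theorem 1 and Lemma 1(i) show that finding $\kappa_I$ requires at least $cT/w_0^{1.2}$ messages.

Put $\lambda=40C_0\sqrt\epsilon/M$. Give the parties the $M$-smooth functions

$$\frac{M\lambda^2}{C_0}F^{\rm A}(\cdot/\lambda),\qquad\frac{M\lambda^2}{C_0}F^{\rm B}(\cdot/\lambda).$$

For their average $f$, the condition $\|\nabla f\|^2\le\epsilon$ is equivalent to $\|\nabla F\|\le1/20$ at the rescaled point. By Proposition 2, a solution determines $\kappa_I$, and the initial gap is at most $2400C_0T\epsilon/M$.

Apply Lemma 1(i) with $T^*=K/(2400C_0)$. Since $w_0^{1.2}=Cb^{120/k}\le Cb^{3200/d}$, the first claim follows. The second follows with $b=1$, because inserting dummy bits makes any protocol alternate while at most doubling its length. ∎

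*Proof of Theorem 3.* Choose sets $\mathcal V_{\rm A},\mathcal V_{\rm B}$ of at least $N/4$ nodes each at distance $\rho$. Take a two-party instance with smoothness $M/2$. Give each node in $\mathcal V_{\rm A}$ Alice's function multiplied by $N/(2|\mathcal V_{\rm A}|)$, and treat $\mathcal V_{\rm B}$ likewise. Give the other nodes zero. The average is unchanged, and Assumptions 1–2 hold.

Divide an $R$-round protocol into phases of $\rho$ rounds. A message sent from $\mathcal V_{\rm A}$ in round $t$ depends on $\mathcal V_{\rm B}$ only through messages sent from it by round $t-\rho$.

Alice can therefore compute all messages sent from $\mathcal V_{\rm A}$ in a phase from her input and the record of earlier phases. She sends them to Bob, who responds with those sent from $\mathcal V_{\rm B}$. Both parties can simulate the remaining nodes. This gives $2\lceil R/\rho\rceil$ messages of at most $N^3B$ bits, after which Alice knows the output of a node in $\mathcal V_{\rm A}$. Theorem 2 applies, and the assumption on $K$ absorbs the ceiling. ∎

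### F. Proofs of Theorem 4 and Corollary 1

Suppose first that $s\ge2$. The net has at most $(3+16\sqrt s)^d\le Q$ points. Each move in line 2 decreases $f$ by at least $s/20$, so this line runs at most $20K/s+1$ times.

Consider its final center $x$ and any $y$ with $\|y-x\|\le s$. Choose a net point $y'$ within distance $\eta$ of $y-\eta\nabla f(y)/\|\nabla f(y)\|$, or of $y$ if the gradient vanishes. Then $\langle\nabla f(y),y'-y\rangle\le0$, and hence $f(y')\le f(y)+2\eta^2$. The stopping rule gives

$$f(y)\ge f(x)-\frac s{16}-\frac s{100}-\frac s{32}\ge f(x)-\frac s8.\tag{14}$$

The function $g$ is $5/4$-smooth, so every step in line 4 decreases it by at least $\frac1{16}-\frac5{512}\ge\frac1{20}$. By (14), a point of this ball with $g(y)\le g(x)$ satisfies $\|y-x\|\le(s+1)/2$. The next iterate thus stays in the ball. By induction, line 4 takes at most $5s/2$ steps. At termination, $\|\nabla f(y)\|\le\frac58+\frac18+\frac14=1$.

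If $s<2$, line 4 takes at most $20K$ steps. Since $s^2\le K$, the algorithm uses $O(K/s)$ evaluation batches in either case.

It remains to implement a batch. All evaluation points have norm $O(K)$, and $\|\nabla f(0)\|^2\le2K$. The required averages therefore have magnitude $O(K^2)$. Each node rounds its values $f_i(y)-f_i(0)$, or its gradient coordinates, to multiples of $1/(200d)$. Adding the corresponding integers modulo a number of order $dNK^2$ recovers their sum, however large the individual terms are.

Pipelining these sums up a breadth-first tree, and the results back down, takes $O(D)$ rounds per batch. All nodes then make the same update. This proves Theorem 4.

For rings and square grids, $\rho$ and $D$ are both of order $\sqrt\gamma$, and $N\le C\gamma$. Since $D\le Q\le DB$, Theorems 3 and 4 give Corollary 1. ∎
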